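# Flat sections of the primal, dual and primal-dual partitions in continuous linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The continuous linear optimization problems with $n\ge2$ variables and compact Hausdorff index set $T$ form a Banach space. It is partitioned by classifying the primal problem, the dual problem, or both, as inconsistent, bounded or unbounded. We ask what these three partitions look like on a $k$-dimensional flat. Every trace obeys simple restrictions on its Borel class. We prove that there are no further restrictions exactly when $T$ is infinite and $n\ge k+2$ (primal partition), $T$ is not scattered and $n\ge k+1$ (dual partition), or $T$ is not scattered and $n\ge k+2$ (primal-dual partition). For non-scattered $T$ and unrestricted $n$, we also determine all pairs of optimal value functions along a line, together with the location of the stable problems. In particular, the value functions along lines of stable bounded problems are exactly the primitives of the functions having locally finite $q$-variation for some finite $q$.

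**Key words** linear semi-infinite programming – duality states – parametric optimization – stability

## 1 Introduction

Fix an integer $n\ge2$ and a non-empty compact Hausdorff space $T$. An element $\pi=(a,b,c)$ of $\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$, a Banach space under the sup norm, determines the problems

$$P:\ \text{Min } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,$$

$$D:\ \text{Max }\sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\ \lambda\ge0,$$

where $\lambda$ has finite support. Their optimal values are $v^P(\pi),v^D(\pi)\in[-\infty,+\infty]$. Each problem is inconsistent (I), bounded (B) or unbounded (U). This gives the *primal* and the *dual partition* of $\Pi$. Their common refinement, the *primal-dual partition*, has the cells $\Pi_{BB},\Pi_{UI},\Pi_{IU},\Pi_{II},\Pi_{BI},\Pi_{IB}$, the first letter referring to $P$.

Goberna and Todorov [11, 12] proved that the non-empty cells are neither open nor closed and that only the first three can have interior points. They also showed that the *stable* parameters, those interior to their cell, are the same for the three partitions. They illustrated the arrangement of the cells with a schematic drawing [11, Figure 1]. We ask what an actual flat section looks like. For instance, what can happen on the straight line through two problems?

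A *$k$-section*, $k\geq 1$, is an affine map $\pi:\mathbb R^k\to\Pi$; it is a *line* if $k=1$. Its *profile* consists of the *stable sets* and the two value functions,

$$O_j:=\pi^{-1}(\operatorname{int}\Pi_j),\ j\in\{BB,UI,IU\},\qquad p:=v^P\circ\pi,\qquad d:=v^D\circ\pi .$$

A *pattern* is a labelling of the points of $\mathbb R^k$ by the cells of one of the three partitions. It is *admissible* if, for each problem concerned, the set labelled B or U is $F_\sigma$ and the set labelled U is $F_{\sigma\delta}$. Every section induces admissible patterns (Lemma 3). We call a partition *$k$-universal* if, conversely, each of its admissible patterns is induced by a $k$-section.

Table 1 is our first main result. Recall that $T$ is *scattered* if each non-empty subset has a relatively isolated point. A compact metric space is scattered if and only if it is countable.

| Partition | It is $k$-universal if and only if |
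|---|---|
| primal | $T$ is infinite and $n\ge k+2$ |
| dual | $T$ is not scattered and $n\ge k+1$ |
| primal-dual | $T$ is not scattered and $n\ge k+2$ |

Table 1

The second main result describes all profiles of lines when $T$ is not scattered and $n$ may be chosen freely. At unstable parameters, $p$ and $d$ are restricted only by weak duality and Borel class. On $O_{BB}$ the exact condition is that $p$ be the primitive of a function of locally finite $q$-variation, for some $q<\infty$. Thus the value along a line of stable problems can be nowhere twice differentiable, and yet there are $C^1$ functions which never occur on such a line.

The primal-dual partition has been studied for arbitrary index sets in [16] and refined by solvability in [4]. For finite $T$, all traces are semialgebraic and the finite values along a line are piecewise rational (see [9] and its references). For infinite $T$, the value is locally Lipschitz at stable bounded problems [6] and directionally differentiable there [5, Chapter 4]. Regions of linearity under perturbations of $b$ and $c$ are found in [13]. The closest realization theorems known to us concern linear images of closed convex sets [15] and solution maps of parametric convex programs [3]. We know of no earlier characterization of the states or the values along flats of semi-infinite problems.

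Section 2 collects the tools. Section 3 contains the basic construction and applies it to the primal-dual partition. Sections 4 and 5 treat the primal and the dual partitions, and Section 6 deals with lines.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $F$ for the feasible set of $P$, and $R:=\{y: a_t'y\ge0,\ t\in T\}$. Along a section these sets are $F(s)$ and $R(s)$. A *Slater point* satisfies every constraint strictly.

Let $\mathcal B$ be the finite-dimensional space of functions $\phi(s,x)$ on $\mathbb R^k\times\mathbb R^n$ which are affine in each argument, normed by

$$\|\phi\|:=\sup_{s,x}\frac{|\phi(s,x)|}{(1+\|s\|)(1+\|x\|)}.$$

A $k$-section amounts to an affine map $c(\cdot)$ and a continuous map $t\mapsto\phi_t\in\mathcal B$, where $\phi_t(s,x)=a_t(s)'x-b_t(s)$. The *homogeneous part* of this constraint is $y\mapsto a_t(s)'y$.

The criteria below are the polar forms of those in [11, Lemma 3]. The last assertion of (i) is the standard duality theorem [10, Chapter 8].

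**Lemma 1** *(i) $\pi\in\operatorname{int}\Pi_{BB}$ if and only if there is a Slater point and $c'y>0$ for all $y\in R\setminus\{0\}$. In that case $P$ and $D$ are solvable and have the same value.*

*(ii) $\pi\in\operatorname{int}\Pi_{UI}$ if and only if some $y$ satisfies $c'y<0$ and $a_t'y>0$ for all $t$.*

*(iii) $\pi\in\operatorname{int}\Pi_{IU}$ if and only if $F=\emptyset$ and $R=\{0\}$.*

Consequently, the profile of a section depends only on $c(\cdot)$ and $\operatorname{conv}\{\phi_t:t\in T\}$.

**Lemma 2** *Let $\Gamma\subset\mathcal B$ be non-empty and compact.*

*(i) If $T$ is not scattered, some continuous map $T\to\mathcal B$ has range $\operatorname{conv}\Gamma$. If $T$ is scattered, every continuous map $T\to\mathcal B$ has countable range.*

*(ii) If $T$ is infinite, there is a continuous map $t\mapsto\phi_t$ such that $\{\phi_t\ge0,\ t\in T\}$ and $\{\gamma\ge0,\ \gamma\in\Gamma\}$ have the same solutions $(s,x)$.*

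*Proof* (i) A non-scattered compact space maps continuously onto $[0,1]$, whereas real continuous functions on a scattered one have countable range [17, 18]. By the Hahn–Mazurkiewicz theorem, $[0,1]$ maps onto $\operatorname{conv}\Gamma$.

(ii) Take disjoint non-empty open sets $V_1,V_2,\dots\subset T$, non-zero continuous functions $\theta_l:T\to[0,1]$ vanishing outside $V_l$, and a dense sequence $\{\gamma_l\}$ in $\Gamma$. Put $\phi_t:=\sum_l2^{-l}\theta_l(t)\gamma_l$. ∎

**Lemma 3** *For real $r$, the sets $\{v^P<r\}$ and $\{v^D>r\}$ are $F_\sigma$ in $\Pi$. Hence, for either problem, the consistent parameters form an $F_\sigma$ set and the unbounded ones an $F_{\sigma\delta}$ set.*

*Proof* We have $v^P(\pi)<r$ if and only if, for some $l\in\mathbb N$, there is $x\in F$ with $\|x\|\le l$ and $c'x\le r-1/l$. Likewise, $v^D(\pi)>r$ if and only if, for some $l$, there is $(t,\lambda)\in T^l\times[0,l]^l$ with $\sum_i\lambda_ia_{t_i}=c$ and $\sum_i\lambda_ib_{t_i}\ge r+1/l$. For fixed $l$, both conditions are closed by compactness. The last assertion follows by taking unions and intersections over integer $r$. ∎

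Let $O\subset\mathbb R^k$ be open and $m\ge0$. A *lift of rank $m$* of $v:O\to\mathbb R$ consists of a locally bounded map $g:O\to\mathbb R^m$ and affine maps $f_\sigma:\mathbb R^m\to\mathbb R^k$, with coefficients locally bounded in $\sigma\in O$, such that

$$v(s)\ge v(\sigma)+(s-\sigma)'f_\sigma(g(s))\tag{1}$$

whenever $s$ and $\sigma$ lie in the same component of $O$. A function with a lift is locally Lipschitz. Constants have lifts of rank $0$, and the rank can be increased by adding null coordinates to $g$.

## 3 The primal-dual partition

Consider disjoint open sets $O_{BB},O_{UI},O_{IU}\subset\mathbb R^k$, functions $p,d:\mathbb R^k\to[-\infty,+\infty]$, and the following conditions:

- **(A)** $d\le p$, and $\{p<r\}$ and $\{d>r\}$ are $F_\sigma$ for every real $r$.
- **(B)** $p=d=-\infty$ on $O_{UI}$, $p=d=+\infty$ on $O_{IU}$, and $p=d$ is finite on $O_{BB}$.
- **(C$_m$)** The restriction of $p$ to $O_{BB}$ has a lift of rank $m$.

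**Theorem 1** *(i) The profile of every $k$-section satisfies* (A), (B) *and* (C$_n$).

*(ii) If $T$ is not scattered and $n\ge k+m+2$, any data satisfying* (A), (B) *and* (C$_m$) *are the profile of a $k$-section.*

*Proof* (i) Conditions (A) and (B) follow from weak duality and Lemmas 1 and 3. For $s\in O_{BB}$, choose primal and dual optimal solutions $g(s)$ and $\lambda(s)$.

Fix $s_0\in O_{BB}$ and a Slater point $\bar x$ of $\pi(s_0)$. For some $\eta>0$ we have $\phi_t(s,\bar x)\ge\eta$ for all $t$ and all $s$ near $s_0$, and so $c(s)'g(s)\le c(s)'\bar x$. If $s_l\to s_0$ and $\|g(s_l)\|\to\infty$, a cluster point of $g(s_l)/\|g(s_l)\|$ contradicts Lemma 1(i). Hence $g$ and $p$ are bounded near $s_0$. So is $\sum_t\lambda_t(s)$, because

$$\eta\sum_t\lambda_t(s)\le\sum_t\lambda_t(s)\phi_t(s,\bar x)=c(s)'\bar x-p(s).$$

The Lagrangian $c(s)'x-\sum_t\lambda_t(\sigma)\phi_t(s,x)$ is therefore an element of $\mathcal B$ which is locally bounded in $\sigma$. At $s=\sigma$ it equals $p(\sigma)$ for all $x$, so it has the form $p(\sigma)+(s-\sigma)'f_\sigma(x)$. Its value at $x=g(s)$ is at most $p(s)$. This is (1).

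(ii) We may assume $n=k+m+2$. The variables are $x=(u,z,w,\zeta)\in\mathbb R\times\mathbb R^k\times\mathbb R\times\mathbb R^m$ and the objective is $w$. For $\sigma\in\mathbb R^k$ let

$$\psi_\sigma(s,x):=(s-\sigma)'(z-u\sigma),$$

a homogeneous version of the familiar lifting to a paraboloid. It vanishes identically when $s=\sigma$, and equals $u\|s-\sigma\|^2$ when $z=us$. Thus $\psi_\sigma+\chi\ge0$ imposes $\chi\ge0$ at the parameter $\sigma$, while a large $u$ can neutralize it elsewhere.

*Step 1: auxiliary functions.* Let $Z:=\mathbb R^k\setminus(O_{BB}\cup O_{UI}\cup O_{IU})$ and $\rho(\sigma):=\min\{1,\operatorname{dist}(\sigma,Z)\}$, the distance to the empty set being $+\infty$. Call $s$ and $\sigma$ *linked* if they lie in the same component of $\mathbb R^k\setminus Z$. Linked points belong to the same $O_j$. The segment between unlinked points meets $Z$, so

$$\|s-\sigma\|\ge\max\{\rho(s),\rho(\sigma)\}\quad\text{if $s$ and $\sigma$ are not linked.}\tag{2}$$

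By (A), the sets

$$H:=\{(s,r)\in Z\times\mathbb R:r>p(s)\},\qquad L:=\{(s,r)\in Z\times\mathbb R:r<d(s)\}$$

are disjoint. Since $H=\bigcup_{r\in\mathbb Q}(Z\cap\{p<r\})\times[r,\infty)$, it is the union of an increasing sequence of closed sets $H_l$, each of them preserved when the last coordinate is increased. Similarly, $L$ is a union of compact sets $L_l\subset Z\times[-l,l]$, $l\ge1$. The continuous functions

$$\varepsilon_l(\sigma,r):=l^{-2}\min\{1,\operatorname{dist}((\sigma,r),H_l)\}^2$$

are positive outside $H$, and in particular on $L$.

Let $(g,f)$ be the given lift and $\Lambda_\sigma(s,\zeta):=p(\sigma)+(s-\sigma)'f_\sigma(\zeta)$. Let $\mathcal L$ be the closure of $\{(\sigma,\Lambda_\sigma):\sigma\in O_{BB}\}$ in $O_{BB}\times\mathcal B$. As $p$ is continuous on $O_{BB}$, every $(\sigma,\Lambda)\in\mathcal L$ satisfies

$$\Lambda(\sigma,\cdot)\equiv p(\sigma),\qquad\Lambda(s,g(s))\le p(s)\ \text{ for $s$ linked to $\sigma$.}\tag{3}$$

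For $s\in O_{BB}$ put $\bar u(s):=(1+\|s\|)(3+|p(s)|+\|g(s)\|)/\rho(s)^2$. Choose a continuous function $\delta$ on $O_{BB}$ such that $0<\delta\le\rho^2/4$ and

$$\delta(\sigma)\bar u(s)<1\ \text{ if }\|s-\sigma\|\le\tfrac12\rho(\sigma),\qquad\delta(\sigma)\|w-\Lambda\|\le\tfrac12\rho(\sigma)^2\ \text{ if }(\sigma,\Lambda)\in\mathcal L.\tag{4}$$

A small constant meets these requirements near any point, so a partition of unity provides $\delta$. It extends continuously by $0$ to $Z$.

*Step 2: the constraints.* Consider the following pairs $(\sigma,\chi)\in\mathbb R^k\times\mathcal B$:

- (a) $\sigma\in\mathbb R^k$, and $\chi=\rho(\sigma)u\pm(z_i-s_iu)$, $i\le k$, or $\chi=\rho(\sigma)(u\pm\zeta_i)$, $i\le m$;
- (b) $\sigma\in O_{IU}\cup Z$ and $\chi=\frac14\rho(\sigma)^2(\pm w-u-1)$;
- (c) $\sigma\in O_{BB}\cup Z$ and $\chi=1-\delta(\sigma)u$;
- (d) $(\sigma,\Lambda)\in\mathcal L$ and $\chi=\delta(\sigma)(w-\Lambda(s,\zeta))$;
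- (e) $\sigma\in Z$, $l\ge1$, $|r|\le l$, and $\chi=\varepsilon_l(\sigma,r)(w-r+u/l)$;
- (f) $l\ge1$, $(\sigma,r)\in L_l$, and $\chi=\varepsilon_l(\sigma,r)(w-r)$.

The functions $\chi$ are bounded in $\mathcal B$, and the set of pairs is closed. Indeed, a limit can escape its own family only when $\sigma$ tends to $Z$ in (d), or $l\to\infty$ in (e) or (f). It is then a pair $(\sigma,0)$ with $\sigma\in Z$, which occurs in (b). Moreover, $\psi_\sigma/(1+\|\sigma\|^2)\to u$ as $\|\sigma\|\to\infty$. Hence

$$\Gamma:=\{u\}\cup\left\{\frac{\psi_\sigma+\chi}{1+\|\sigma\|^2}:(\sigma,\chi)\text{ as in (a)–(f)}\right\}$$

is compact. Lemma 2(i) gives a section with constraint set $\operatorname{conv}\Gamma$. Its profile can be computed from the inequalities $u\ge0$ and $\psi_\sigma+\chi\ge0$.

We shall use two evaluations. First, at $y(s):=(1,s,0,0)$ the homogeneous part of $\psi_\sigma+\chi$ equals $\|s-\sigma\|^2$ plus, in cases (a)–(f) respectively,

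$$\rho(\sigma),\quad-\tfrac14\rho(\sigma)^2,\quad-\delta(\sigma),\quad0,\quad\varepsilon_l(\sigma,r)/l,\quad0.\tag{5}$$

By (2), it is positive if $\sigma\ne s$ and $\sigma$ is not linked to $s$.

Second, let $x=(u,us,w,\zeta)$ with $u>(1+\|s\|)(1+|w|+\|\zeta\|)$. In cases (a)–(d) we have $\chi(s,x)\ge-\frac12\rho(\sigma)^2u$, using (4) for (d). Therefore, in these four cases,

$$(\psi_\sigma+\chi)(s,x)\ge\tfrac12u\|s-\sigma\|^2\quad\text{if $\sigma$ is not linked to $s$.}\tag{6}$$

*Step 3: $s\in Z$.* No point is linked to $s$. Case (b) with $\sigma=s$ gives the null constraint, and $y(s)\in R(s)$ by (5). By Lemma 1, $\pi(s)$ is not stable.

Let $x$ be feasible and let $r<p(s)$ be real. Case (e) with $\sigma=s$ gives $w\ge r-u/l$ for all large $l$. Hence $v^P(\pi(s))\ge p(s)$.

Conversely, let $w>p(s)$ be real, and choose $l_0$ with $(s,w)\in H_{l_0}$. We claim that $(u,us,w,0)$ is feasible for large $u$. Cases (a)–(d) follow from (6). In (e) and (f) we may assume $r>w$.

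If $l\ge l_0$, then $(s,r)\in H_l$, so $\varepsilon_l(\sigma,r)\le l^{-2}\|s-\sigma\|^2$ and $\chi\ge-(1+|w|)\|s-\sigma\|^2$. Thus $u\ge1+|w|$ suffices.

If $l<l_0$, case (e) holds once $u\ge l_0(l_0+|w|)$. For (f), the compact set $\{(\sigma,r)\in L_l:r\ge w\}$ has no point with $\sigma=s$, because $d(s)\le p(s)<w$. So $\|s-\sigma\|$ is bounded away from zero on it, and a large $u$ suffices again. This proves the claim, and $v^P(\pi(s))=p(s)$.

Since $c'y(s)=0$ and $y(s)\in R(s)$, a dual feasible solution can only use constraints whose homogeneous part vanishes at $y(s)$. By (5), these have $\sigma=s$. Up to positive factors, they are

$$\pm(z_i-s_iu)\ge0,\qquad0\ge0,\qquad1\ge0,\qquad w\ge r\ \text{ for all real }r<d(s).$$

The multipliers of the last group must add up to $1$, and any one of its members alone gives a dual feasible solution. Thus $v^D(\pi(s))=d(s)$.

*Step 4: $s\in O_{UI}\cup O_{IU}$.* If $s\in O_{UI}$, points linked to $s$ occur only in (a). By (5), all homogeneous parts are positive at $y(s)$. As $\Gamma$ is compact, they remain positive at $y(s)-\eta c$ for small $\eta>0$. Hence $\pi(s)\in\operatorname{int}\Pi_{UI}$.

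If $s\in O_{IU}$, case (b) with $\sigma=s$ gives $|w|\le-u-1$, which is incompatible with $u\ge0$. The homogeneous versions of these inequalities force $u=w=0$, and then (a) forces $z=0$ and $\zeta=0$. Hence $\pi(s)\in\operatorname{int}\Pi_{IU}$.

*Step 5: $s\in O_{BB}$.* For $\tau\in\{0,1\}$ consider $x^\tau:=(\bar u(s),\bar u(s)s,p(s)+\tau,g(s))$.

If $\sigma$ is not linked to $s$, the constraints hold strictly at $x^\tau$. For (a)–(d) this follows from (6). For (e) and (f) it follows from $\psi_\sigma\ge\bar u(s)\rho(s)^2>1+|w|\ge-\chi$.

Linked points occur only in (a), (c) and (d). In (a), $\chi>0$. In (c), either $\|s-\sigma\|\le\rho(\sigma)/2$ and $\chi>0$ by (4), or $\psi_\sigma\ge\delta(\sigma)u$ and $\psi_\sigma+\chi\ge1$. In (d), $\chi\ge\delta(\sigma)\tau$ by (3). So $x^0$ is feasible and $x^1$ is a Slater point.

Case (d) with $\sigma=s$ reads $w\ge p(s)$, whence $v^P(\pi(s))=p(s)$. Finally, let $(u,z,w,\zeta)\in R(s)$ with $w\le0$. Taking $\sigma=s$, we get $u=0$ from (c), $w=0$ from (d), and $z=0$, $\zeta=0$ from (a). By Lemma 1(i), $\pi(s)\in\operatorname{int}\Pi_{BB}$ and $v^D(\pi(s))=p(s)$. ∎

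For a primal-dual pattern, let $E_j$ denote the set labelled $j$.

**Lemma 4** *Given an admissible primal-dual pattern and open sets $O_j\subset E_j$, $j\in\{BB,UI,IU\}$, there are $p,d$ satisfying* (A) *and* (B) *whose values are finite, $+\infty$ or $-\infty$ as the pattern requires, with $p=d=-1$ on $O_{BB}$.*

*Proof* Write the sets labelled primal consistent and dual consistent as increasing unions of closed sets $A_i$ and $B_i$, with $A_0=B_0=\emptyset$. Write $E_{UI}$ and $E_{IU}$ as decreasing intersections of $F_\sigma$ sets $A_i^*$ and $B_i^*$, with $A_0^*=B_0^*=\mathbb R^k$. Put $\alpha(s):=\inf\{i:s\in A_i\}$ and $\alpha^*(s):=\sup\{i:s\in A_i^*\}$, and define $\beta,\beta^*$ likewise. The $F_\sigma$ sets

$$A:=\bigcup_{i\ge1}(A_i\setminus B_{i-1}),\qquad B:=\bigcup_{i\ge1}(B_i\setminus A_i)$$

partition $\mathbb R^k\setminus E_{II}$, with $E_{UI}\subset A$ and $E_{IU}\subset B$. Define

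$$(p,d):=\begin{cases}(-\min\{\alpha^*,\beta\},\,-\beta)&\text{on }A,\\(\alpha,\,\min\{\beta^*,\alpha\})&\text{on }B,\\(+\infty,-\infty)&\text{on }E_{II}.\end{cases}$$

Then $d\le p$, the finite values are integers, and for $i\ge0$,

$$\{p\le i\}=A\cup A_i,\qquad\{p<-i\}=(A\cap A^*_{i+1})\setminus B_i,$$

$$\{d\ge-i\}=B\cup B_i,\qquad\{d>i\}=(B\cap B^*_{i+1})\setminus A_i.$$

These identities give (A) and, letting $i\to\infty$, the required pattern. Both facts survive if we reset $p=d=-1$ on the open set $O_{BB}$, and then (B) holds. ∎

**Theorem 2** *The primal-dual partition is $k$-universal if and only if $T$ is not scattered and $n\ge k+2$. In that case, any open sets $O_j\subset E_j$, $j\in\{BB,UI,IU\}$, can also be prescribed as the stable sets.*

*Proof* For sufficiency, combine Lemma 4 with Theorem 1(ii) for $m=0$.

An admissible primal or dual pattern becomes an admissible primal-dual pattern when the other problem is labelled I everywhere. Necessity thus follows from the necessity parts of Theorems 3 and 4, which do not use the present theorem. ∎

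We can now sharpen [11, Proposition 1].

**Corollary 1** *Let $T$ be non-scattered and $n\ge3$. Then $\Pi_{BB}$ is $F_\sigma$ but not $G_\delta$, and $\Pi_{II}$ is $G_\delta$ but not $F_\sigma$. The cells $\Pi_{UI},\Pi_{IU}$ are $F_{\sigma\delta}$ but not $G_{\delta\sigma}$, and $\Pi_{BI},\Pi_{IB}$ are $G_{\delta\sigma}$ but not $F_{\sigma\delta}$.*

*Proof* The positive statements follow from Lemma 3. Let $S\subset\mathbb R$ be $F_{\sigma\delta}$ and not $G_{\delta\sigma}$. By Theorem 2, there are lines with $(E_{BB},E_{II})=(\mathbb Q,\mathbb R\setminus\mathbb Q)$, with $(E_{UI},E_{BI})=(S,\mathbb R\setminus S)$, and with $(E_{IU},E_{IB})=(S,\mathbb R\setminus S)$. Continuous preimages preserve Borel classes. ∎

*Example 1* For consistent pairs of semidefinite programs, the values of a natural regularization converge to a number between the dual and the primal values [19]. No scheme with values continuous in the data can do this on $\Pi_{BB}$ when $T$ is not scattered and $n\ge3$. Let $p$ be $0$ on $\mathbb Q$ and $1$ elsewhere, and let $d$ be $1$ on $\sqrt2+\mathbb Q$ and $0$ elsewhere. Theorem 1 gives a line in $\Pi_{BB}$ with these values. A function between $d$ and $p$ is nowhere continuous, so by Baire's theorem it is not a pointwise limit of continuous functions.

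## 4 The primal partition

**Theorem 3** *The primal partition is $k$-universal if and only if $T$ is infinite and $n\ge k+2$.*

*Proof* For sufficiency, realize the pattern with index set $[0,1]$ by Theorem 2, and pass to $T$ by Lemma 2(ii).

If $T$ is finite, the set of primal consistent parameters of a section is semialgebraic, so it cannot be $\mathbb Z^k$. It remains to exclude $n\le k+1$.

Divide $[0,1]^k$ into $3^k$ equal closed cubes, discard the central one, and repeat in every retained cube. Let $C$ be the limit set (the Cantor set for $k=1$ and the Sierpiński carpet for $k=2$). Each retained cube has its boundary in $C$ and its centre outside $C$. Every point of $C$ lies in arbitrarily small retained cubes, so $C$ has no isolated points.

Let $Q$ be a countable dense subset of $C$. Label $Q$ with B, $C\setminus Q$ with U, and the rest of $\mathbb R^k$ with I. This pattern is admissible. Suppose that it is induced by a section with $n\le k+1$.

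The sets

$$Y_l:=\{s\in C:\ c(s)'y=-1\text{ for some }y\in R(s)\text{ with }\|y\|\le l\},\qquad l\in\mathbb N,$$

are closed and miss $Q$, so they are nowhere dense in $C$. Consider also the countably many boxes

$$X=\{x\in[-l,l]^n:x_i=r_1,\ x_j=r_2\},\qquad i<j,\quad r_1,r_2\in\mathbb Q,\quad l\in\mathbb N,$$

and the closed sets $C_X:=\{s\in C:F(s)\cap X\ne\emptyset\}$.

Let $s\in C\setminus Q$. If $\dim F(s)\le1$, then $F(s)$ contains a half-line on which the objective strictly decreases, so $s$ belongs to some $Y_l$. Otherwise, the projection of $F(s)$ on some coordinate plane has interior points, and $s$ belongs to some $C_X$. By Baire's theorem, some $C_X$ has non-empty interior in $C$. It therefore contains the boundary of a retained cube, whose centre we call $\sigma$.

Since $F(\sigma)=\emptyset$, the minimax theorem on the compact convex sets $X$ and $\operatorname{conv}\{\phi_t:t\in T\}$ gives $\phi$ in the latter set with $\phi(\sigma,\cdot)<0$ on $X$. Write

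$$\phi(s,x)=\phi(\sigma,x)+(s-\sigma)'f(x),$$

with $f$ affine. As $\dim f(X)\le n-2<k$, there is $e\ne0$ such that $e'f$ is constant on $X$. Changing the sign of $e$ if necessary, this constant is non-positive. Then $\phi(s,\cdot)<0$ on $X$ for all $s\in\sigma+\mathbb R_+e$. This half-line misses $C_X$, although it crosses the boundary of the cube, a contradiction. ∎

## 5 The dual partition

The dual partition needs one variable fewer. The same threshold governs the stable sets, which the three partitions share.

**Theorem 4** *The following statements are equivalent:*

*(i) $T$ is not scattered and $n\ge k+1$.*

*(ii) The dual partition is $k$-universal.*

*(iii) Any three disjoint open subsets of $\mathbb R^k$ are the stable sets $O_{BB},O_{UI},O_{IU}$ of a $k$-section.*

*Proof* Assume (i). For (ii), label the primal problem I everywhere and take empty stable sets. For (iii), take $E_j=O_j$ and label the remaining points $II$. Both patterns are admissible, so Theorem 2 settles the case $n\ge k+2$.

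Let $n=k+1$. Take $p,d$ from Lemma 4, and form the set $\Gamma$ of Theorem 1 with $m=0$ and $f_\sigma=0$, in the variables $(u,z,w)$. Delete the constraints (a) with $i=1$. Then substitute

$$w=z_1-s_1u$$

in the other constraints and in the objective. No constraint contains a product $s_iw$. We thus obtain a compact subset of $\mathcal B$, now in the variables $(u,z)$, and an affine cost $c(s)\ne0$. Lemma 2(i) turns them into a section.

For fixed $s$, the forms $u$, $w$ and $z_i-s_iu$, $i\ge2$, are coordinates on $\mathbb R^{k+1}$. The vector $y(s)$ and the Slater point $x^1$ satisfy $w=0=z_1-s_1u$ (recall that $p=-1$ on $O_{BB}$), so both survive the substitution. The deleted constraints were needed only to obtain $z_1=0$ after $u=w=0$ had been established, and this is now automatic. Hence Steps 3–5 still show that the stable sets are the $O_j$ and that the dual value on $Z$ is $d$. The computations of the primal value are not needed here. This proves (ii) and (iii).

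For the converses, associate with a section two convex sets of affine maps $\mathbb R^k\to\mathbb R^n$:

$$\mathcal G_1:=\operatorname{cone}\{a_t(\cdot):t\in T\}-c(\cdot),\qquad\mathcal G_2:=\operatorname{conv}\big(\{a_t(\cdot):t\in T\}\cup\{-c(\cdot)\}\big),$$

where cone denotes the set of finite non-negative combinations. Let $S(\mathcal G)$ be the set of points at which some member of $\mathcal G$ vanishes. Then $S(\mathcal G_1)$ is the set of dual consistent parameters. By Lemma 1(ii) and strict separation, $S(\mathcal G_2)=\mathbb R^k\setminus O_{UI}$. Under (ii) or (iii), every closed set is therefore of the form $S(\mathcal G)$, with $\mathcal G=\mathcal G_1$ or $\mathcal G=\mathcal G_2$ for some section.

If $T$ is scattered, there are only countably many maps $a_t(\cdot)$, so $S(\mathcal G)$ is a countable union of semialgebraic sets. A Cantor set is not such a union, because its semialgebraic subsets are finite.

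Suppose that $n\le k$, and take $S(\mathcal G)=\{\sigma_0,\sigma_1\}$ with $\sigma_0\ne\sigma_1$. Choose $G_i\in\mathcal G$ with $G_i(\sigma_i)=0$. Since $G_0$ cannot vanish on a line, $n=k$ and $G_0$ is invertible. For small $\tau>0$, the map $(1-\tau)G_0+\tau G_1\in\mathcal G$ has a zero near $\sigma_0$, which must be $\sigma_0$ itself. Hence $G_1(\sigma_0)=0$, and $G_1$ vanishes on the line through $\sigma_0$ and $\sigma_1$, a contradiction. ∎

*Example 2* For $T=[0,1]$ and $n=3$, some plane section has as stable sets three lakes of Wada, that is, non-empty disjoint connected open sets with a common boundary.

## 6 The optimal values along a line

For $k=1$ the existence of a lift can be decided explicitly. Given $q\ge1$ and a function $h$ on a compact interval $J$, let

$$W_q(h;J):=\sup\sum_i|h(s_i)-h(s_{i-1})|^q,$$

the supremum being taken over all finite increasing sequences in $J$. If it is finite, $h$ has *finite $q$-variation* on $J$. For open $O\subset\mathbb R$, let $\mathcal V_q(O)$ be the class of functions $v:O\to\mathbb R$ for which some $h:O\to\mathbb R$ satisfies

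$$W_q(h;[\sigma,s])<\infty\quad\text{and}\quad v(s)-v(\sigma)=\int_\sigma^sh\qquad\text{whenever }[\sigma,s]\subset O.$$

The next proof uses forbidden alternations, an idea going back to Davenport and Schinzel [8].

**Proposition 1** *If $v:O\to\mathbb R$ has a lift of rank $m$, then $v\in\mathcal V_q(O)$ for every $q>2m+2$.*

*Proof* Put $\beta(\sigma,s):=f_\sigma(g(s))$ and $h(s):=\beta(s,s)$. Fix a compact interval $J\subset O$, and let $\Delta(s_1,s_2)$ be the slope of $v$ between points $s_1<s_2$ of $J$. By (1),

$$\beta(s_1,s_2)\le\Delta(s_1,s_2)\le\beta(s_2,s_1).\tag{7}$$

Let $0<\varepsilon\le1$. The maps $g$, $h$ and $\sigma\mapsto f_\sigma$ are bounded on $J$. Cutting the range of $(g,h)$ into small cubes, we colour $J$ with at most $K\varepsilon^{-m-1}$ colours, $K$ independent of $\varepsilon$, so that equally coloured points $s,\tilde s$ satisfy

$$|h(s)-h(\tilde s)|\le\varepsilon,\qquad|\beta(\sigma,s)-\beta(\sigma,\tilde s)|\le\varepsilon\ \text{ for all }\sigma\in J.$$

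If $s_1<s_3$ have the same colour, (7) gives

$$h(s_1)-\varepsilon\le\Delta(s_1,s_3)\le h(s_1)+2\varepsilon.\tag{8}$$

For any $s_2$ between them, it also gives

$$\Delta(s_1,s_2)\le\beta(s_2,s_1)\le\beta(s_2,s_3)+\varepsilon\le\Delta(s_2,s_3)+\varepsilon.$$

Since $\Delta(s_1,s_3)$ is a convex combination of $\Delta(s_1,s_2)$ and $\Delta(s_2,s_3)$, it follows that

$$\Delta(s_1,s_2)\le h(s_1)+3\varepsilon,\qquad\Delta(s_2,s_3)\ge h(s_1)-2\varepsilon.\tag{9}$$

Suppose that two colours alternate on $s_1<\dots<s_5$. Applying (9) to $(s_1,s_2,s_3)$ and $(s_2,s_3,s_4)$, we get

$$h(s_1)-2\varepsilon\le\Delta(s_2,s_3)\le h(s_2)+3\varepsilon.$$

In the same way, $h(s_2)\le h(s_3)+5\varepsilon\le h(s_1)+6\varepsilon$. Thus $|h(s_1)-h(s_2)|\le6\varepsilon$.

Now take a finite increasing sequence in $J$, and consider the steps at which $h$ changes by more than $6\varepsilon$. The endpoints of such a step have different colours. Three such steps with the same ordered pair of colours would contradict the preceding paragraph. Hence there are at most $2K^2\varepsilon^{-2m-2}$ of them. Grouping the increments dyadically by size, we obtain

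$$W_q(h;J)\le K'\sum_{i\ge0}2^{i(2m+2-q)}<\infty$$

for a constant $K'$.

Finally, $v$ is Lipschitz on $J$ by (7). For each $\varepsilon=1/l$, all but countably many points of $J$ are limits from the right of points of their own colour. By (8), the derivative of $v$ equals $h$ almost everywhere. ∎

The converse rests on a kernel of finite rank which detects the order of two real numbers with a Hölder margin. Its multiscale construction is modelled on Assouad's embedding of snowflaked metrics [2]. The correction $Y$ below is an area term of the kind used to lift curves to a Heisenberg group; compare the fractal vertical curves of [1].

**Lemma 5** *Let $q\ge1$ and $\nu:=\lceil9^q\rceil$. There are locally bounded maps $X:\mathbb R\to\mathbb R^\nu$, $Y:\mathbb R\to\mathbb R$ and a skew-symmetric matrix $\Omega$ such that*

$$\kappa(\tau,\omega):=X(\tau)'\Omega X(\omega)+Y(\tau)-Y(\omega)\ge\tfrac12(\omega-\tau)^{1/q}\quad\text{whenever }\tau\le\omega.$$

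*Proof* Write $\tau=\lfloor\tau\rfloor+\sum_{i\ge0}\tau_i\nu^{-i-1}$, with digits $\tau_i\in\{0,\dots,\nu-1\}$ not eventually equal to $\nu-1$. Let $e_0,\dots,e_{\nu-1}$ be the canonical basis, and put

$$\Omega_{ij}:=\operatorname{sgn}(j-i),\qquad X(\tau):=\sum_{i\ge0}3^{-i}e_{\tau_i},\qquad Y(\tau):=\sum_{0\le i<j}3^{-i-j}\operatorname{sgn}(\tau_j-\tau_i)-6\lfloor\tau\rfloor.$$

Then $X(\tau)'\Omega X(\omega)=\sum_{i,j}3^{-i-j}\operatorname{sgn}(\omega_j-\tau_i)$. Grouping terms by their smaller index gives

$$\kappa(\tau,\omega)=6(\lfloor\omega\rfloor-\lfloor\tau\rfloor)+\sum_{i\ge0}9^{-i}A_i,$$

where

$$A_i=\operatorname{sgn}(\omega_i-\tau_i)+\sum_{j>i}3^{i-j}\big(D_i(\tau_j)+D_i(\omega_j)\big),\qquad D_i(r):=\operatorname{sgn}(r-\tau_i)-\operatorname{sgn}(r-\omega_i).$$

We always have $|A_i|\le3$. If $\tau_i=\omega_i$, then $A_i=0$. If $\tau_i<\omega_i$, then $D_i\ge0$ and so $A_i\ge1$.

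The case $\tau=\omega$ is trivial, so let $\tau<\omega$. If the integer parts agree and the digits first differ at index $l$, then $\omega-\tau\le\nu^{-l}\le9^{-lq}$, while $\kappa\ge9^{-l}(1-\frac38)$. If the integer parts differ by $N\ge1$, then $\kappa\ge6N-\frac{27}8\ge N+1\ge(\omega-\tau)^{1/q}$. ∎

**Proposition 2** *Every $v\in\mathcal V_q(O)$ has a lift of rank $\lceil9^q\rceil+1$.*

*Proof* We may treat each component of $O$ separately. Let $h$ be as in the definition of $\mathcal V_q(O)$. We use the usual reparametrization by the variation (cf. [7]). Fix $s_0$ in the component, and put

$$\mu(s):=2^{q-1}W_q(h;[s_0,s])\ \text{ for }s\ge s_0,\qquad\mu(s):=-2^{q-1}W_q(h;[s,s_0])\ \text{ for }s\le s_0.$$

This function is non-decreasing, and $|h(s)-h(\sigma)|^q\le|\mu(s)-\mu(\sigma)|$. For points on the same side of $s_0$ this follows from the superadditivity of $W_q$, and otherwise from the convexity of $|\cdot|^q$. By Lemma 5 and the skew-symmetry of $\kappa$,

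$$\begin{aligned}v(s)-v(\sigma)&\ge(s-\sigma)h(\sigma)-|s-\sigma|\,|\mu(s)-\mu(\sigma)|^{1/q}\\&\ge(s-\sigma)\big[h(\sigma)-2\kappa(\mu(\sigma),\mu(s))\big].\end{aligned}$$

The bracket is an affine function of $g(s):=(X(\mu(s)),Y(\mu(s)))\in\mathbb R^{\nu+1}$. Its coefficients are locally bounded in $\sigma$, and $g$ is locally bounded. ∎

**Theorem 5** *Let $T$ be non-scattered. Disjoint open sets $O_{BB},O_{UI},O_{IU}\subset\mathbb R$ and functions $p,d:\mathbb R\to[-\infty,+\infty]$ are the profile of a line, for some number $n$ of variables, if and only if* (A) *and* (B) *hold and $p|_{O_{BB}}\in\mathcal V_q(O_{BB})$ for some $q\in[1,\infty)$.*

*More precisely, for given $n$ these conditions are necessary with every $q>2n+2$, and for given $q$ they are sufficient with every $n\ge\lceil9^q\rceil+4$.*

*Proof* Combine Theorem 1(i) with Proposition 1, and Theorem 1(ii) with Proposition 2. ∎

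*Example 3* Let $\alpha:=\log9/\log10$ and $h(s):=\sum_{i\ge0}2^{-\alpha i}\cos(2^is)$. This function is $\alpha$-Hölder and nowhere differentiable [14]. Its primitive belongs to $\mathcal V_{1/\alpha}(\mathbb R)$, and $9^{1/\alpha}=10$. So, for $T=[0,1]$ and $n=14$, some line contained in $\operatorname{int}\Pi_{BB}$ has a $C^1$ value function which is nowhere twice differentiable. In particular, this value is not a difference of convex functions on any interval.

*Example 4* The continuous function $h(s):=\cos(1/s)/\log(2+1/|s|)$, $h(0):=0$, has infinite $q$-variation near $0$ for every $q$, and so has any function equal to it almost everywhere. By Theorem 1(i) and Proposition 1, its primitive is not the value function of a line which is stable at $s=0$, whatever $n$ and $T$ are. By Theorem 1(ii), it is the common primal and dual value along a line of unstable problems with $n=3$ and $T=[0,1]$.

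We do not claim that either bound relating $n$ and $q$ in Theorem 5 is optimal. For $k\ge2$, Theorem 1 also characterizes the profiles when $T$ is not scattered and $n$ is unrestricted, but we have no explicit description of the functions admitting a lift.
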